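# The Agreement Time of Max Consensus over Gaussian Links in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** On a noiseless network of diameter $D$, max consensus ends after $D$ iterations, when the max-plus product of its update matrices has rank one. We study the same stopping time for links with i.i.d. Gaussian noise and independent erasures of fixed probability $p<1$. From that time on, all states derive from one common measurement, and their differences no longer depend on the data. For every connected undirected network with $N$ nodes, we prove that the median of this time is polynomial in $N$. It is also at most $(D+\log N)^{C\sqrt{\log N}}$, with $C$ depending only on $p$, and hence $N^{o(1)}$ on all networks of polylogarithmic diameter. On these networks the noise does not average out: the variance of each state eventually grows at rate at least $N^{-o(1)}$ times the link variance. Finally, we construct trees of diameter at most $\log N$ on which, without erasures, the time exceeds every power of $\log N$. Thus no bound polynomial in $D$ and $\log N$ exists.

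**Index Terms—** Max consensus, max-plus algebra, convergence time, memory loss, last passage percolation.

## I. Introduction

In max consensus, every node of a sensor network repeatedly replaces its state by the largest value that it hears. Its appeal is speed. With perfect links, it stops after a number of iterations equal to the diameter, whatever the size of the network and whatever its bottlenecks. Max-plus algebra describes this convergence exactly [2]. Convergence times under random transmissions and link failures are studied in [3], [4].

Additive noise changes the picture. Muniraju, Tepedelenlioglu and Spanias [1] observe that all states then grow at a common rate $\lambda$. They bound $\lambda$ through the spectral radius, estimate it in a first run with variance at most $\sigma^2/t$, and subtract it in a second run. Their error analysis treats the second run as having converged after $D$ iterations. Other work replaces the max recursion by averaging or optimization [5], [6]. These works leave a basic question open: how long does the noisy max recursion take to agree, and does the diameter still control that time?

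In max-plus terms, agreement means that the product of the update matrices has rank one. For random matrices this is the memory loss property of Mairesse [7], studied further by Merlet [8]. The usual argument waits for a prescribed pattern in the noise. On the complete graph, with noise also on the self-loops, this gives the estimate $N^N$ in [9], whose authors note that it is not sharp. That model is exactly solvable for Gumbel noise [10]. Related results include synchronization of the KPZ equation on a fixed torus [11] and coalescence of geodesics in planar first passage percolation [12]. We know of no earlier polynomial bound for general graphs.

A second question is whether a large network averages the noise out. The standard lower bound on the variance after $t$ steps is, up to logarithms, $t$ divided by the number of edges. Chatterjee and Dey [13] prove a bound of this type for first passage percolation on cylinders and remark that it is probably not optimal. It leaves a gap of order at least $N$ below the upper bound of [1].

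### A. Statement of Contributions

All results assume i.i.d. Gaussian noise, normalized to unit variance, and a fixed erasure probability $p<1$. Let $T_{\rm ag}$ be the median agreement time, let $\mathcal E$ be the edge set, and put $K=D+\log N$.

1. Every connected network satisfies $T_{\rm ag}\le C|\mathcal E|K^2\log^4N$ (Theorem 1).
2. Every connected network satisfies $T_{\rm ag}\le K^{C\sqrt{\log N}}$ (Theorem 2). This is the main result. It needs no assumption on degrees, expansion or symmetry.
3. For $t\ge K^{C\sqrt{\log N}}$, each state has variance at least $tK^{-C\sqrt{\log N}}$ (Theorem 3). So the variance bound of [1] is tight up to a factor $N^{o(1)}$ on networks of polylogarithmic diameter.
4. For $p=0$, there are arbitrarily large trees with $D\le\log N$ and $T_{\rm ag}\ge\exp((\log\log N)^2/21)$ (Theorem 4).

The constants are large and have not been optimized.

Several tools come from elsewhere. Giving one of two competing populations a small advantage is an idea of Häggström and Pemantle [14], and perturbing weights to prove coalescence appears in [12]. We use Föllmer's drift in the form given by Lehec [15]. Lemma 5 adapts lower bound arguments for private continual counting: the accumulation of ranges along a tree is due to Bairaktari, Dahl and Larsen [16], and the score on a four-ary tree to Harrison and Leeman [17]. The main new steps are Lemma 4, which turns a fluctuation of the optimal path into a cheap perturbation of that path, and the induction in Lemma 6, which turns such perturbations into larger fluctuations.

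### B. Paper Organization

Section II gives the model and Section III the tools. Sections IV and V prove the two upper bounds. Section VI treats the variance, Section VII proves the lower bound, and Section VIII concludes.

Logarithms are natural. The letter $C$ denotes constants that depend only on $p$, and $\Phi$ is the standard normal CDF. The oscillation of a finite sequence is its maximum minus its minimum.

## II. System Model

The network is a connected undirected graph with $N\ge3$ nodes, edge set $\mathcal E$ and diameter $D$. We use the Gaussian case of the model in [1]:

i) The initial measurements form a deterministic vector $\mathbf x(0)\in\mathbb R^N$.

ii) At each iteration, each edge is erased with probability $p\in[0,1)$, independently across edges and time.

iii) The noise samples $v_{ij}(t)$ are $\mathcal N(0,1)$. They are independent across ordered pairs and time, and independent of the erasures.

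If $\mathcal N_i(t)$ is the set of neighbors of $i$ whose edge is present at iteration $t$, then

$$x_i(t+1)=\max\Big(x_i(t),\ \max_{j\in\mathcal N_i(t)}\big(x_j(t)+v_{ij}(t)\big)\Big).\tag{1}$$

### A. Problem Statement

Iterating (1) gives $x_i(t)=\max_j\big(W_{ij}(s,t)+x_j(s)\big)$, where $\mathbf W(s,t)$ is the max-plus product of the update matrices between times $s$ and $t$. The *agreement time* $\tau$ is the first $t$ at which $W_{ij}(0,t)=\alpha_i+\beta_j$ for some real vectors $\boldsymbol\alpha,\boldsymbol\beta$. At that time, for all inputs at once,

$$x_i(t)=\alpha_i+\max_j\big(\beta_j+x_j(0)\big).$$

Every node thus holds the same function of the data, up to an offset that does not depend on the data. The winning measurement is common to all nodes, although it need not be the largest one. Without noise and erasures, $\tau=D$. Rescaling the noise does not change $\tau$.

We seek bounds on

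$$T_{\rm ag}=\min\{t:\ P(\tau\le t)\ge1/2\}.$$

A product with one factor of rank one has rank one, so $P(\tau>kT_{\rm ag})\le2^{-k}$ for all integers $k\ge1$.

## III. Mathematical Background

### A. Review of optimal paths

At each step, a *path* either stays at its node, with weight $0$, or uses an *arc*. An arc $e=(j\to i,r)$ is a present edge traversed between times $r$ and $r+1$, and its weight is $v_e=v_{ij}(r)$. Then $W_{ij}(s,t)$ is the largest weight of a path from $j$ at time $s$ to $i$ at time $t$.

The *value* of a path from time $0$ is its weight plus the measurement at its first node. The largest value of a path to $(i,t)$ is $x_i(t)$. Distinct paths to $(i,t)$ use distinct sets of arcs, so the maximizer $\gamma^{i,t}$ is almost surely unique. Its initial segments are again optimal.

### B. Review of Gaussian tools

Condition on the erasures. Realize $v_{ij}(r)$ as the increment over $[r,r+1]$ of one coordinate of a standard vector Brownian motion $B$. A *control* is a progressively measurable process $h$ such that $\|h\|^2=\int|h|^2$ is bounded by a constant. Let $\bar h_e$ be its integral over the coordinate and time interval of the arc $e$, and put

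$$\tilde v=v+\bar h,\qquad \Gamma=\int h\cdot dB+\tfrac12\|h\|^2 .$$

A tilde marks any quantity computed from $\tilde v$. We use four known facts.

**(F1) Girsanov's theorem.** The laws of $\tilde v$ and $v$ are equivalent, and for every measurable set $\mathcal A$,

$$P(\tilde v\in\mathcal A,\ \Gamma\le c)\le e^{c}\,P(v\in\mathcal A).\tag{2}$$

Their total variation distance is at most $\frac12(\mathbb E\|h\|^2)^{1/2}$, by [15, Prop. 1] and Pinsker's inequality.

**(F2) Föllmer's drift** [15, Thm. 2 and its proof, Thm. 4, Lemma 6]. Let $f$ be a bounded function of finitely many $v_e$, bounded below by a positive constant, with $f$ and $\nabla f$ Lipschitz. There is a control $w$ such that $v+\bar w$ has density $f/\mathbb Ef$ relative to the law of $v$, and

$$\log\frac{f(v+\bar w)}{\mathbb Ef}=\int w\cdot dB+\tfrac12\|w\|^2 .$$

**(F3) Variance bounds.** For Lipschitz $f$, we have $\sum_e(\mathbb E\,\partial_ef)^2\le{\rm Var}f\le\mathbb E|\nabla f|^2$. In particular, a maximum of path values over $t$ steps has variance at most $t$, given the erasures.

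**(F4) Ehrhard's inequality** [18]. For convex $f$, the function $r\mapsto\Phi^{-1}(P(f\le r))$ is concave.

## IV. Bound on Agreement Time in Terms of Size

Fix a horizon $T$ and a number $L\ge\max(\log(NT),10)$. Put

$$F=\Big\lceil\frac{2D+200L}{1-p}\Big\rceil,\qquad H=2\Big\lceil\frac{50L}{(1-p)^2}\Big\rceil,\qquad R=7F\sqrt L,$$

and assume $T\ge4(F+H)$. Let $V$ be the largest absolute noise sample in $[0,T]$. Then $\mathbb EV\le7\sqrt L$.

**Lemma 1.** *Each of the following events fails with probability at most $e^{-21L}$.*

- *(G1) In every stretch of $F$ steps in $[0,T]$, each node is joined to each node by a path.*
- *(G2) $V\le7\sqrt L$.*
- *(G3) In every stretch of $H$ steps in $[0,T]$, each node has a path of positive weight to itself.*

**Proof:** For (G1), follow a shortest route and wait whenever the next edge is erased. The Chernoff bound gives failure probability at most $e^{-(1-p)F/8}\le e^{-25L}$. For (G2), use the Gaussian tail bound. For (G3), each of $H/2$ successive round trips to a fixed neighbor is present and positive with probability $(1-p)^2/2$. In each case, take a union bound over at most $N^2T\le e^{2L}$ choices. ∎

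Under (G3), an optimal path uses an arc in every stretch of $H$ steps. Under (G1),

$$\big|x_i(t)-\max_jx_j(t-F)\big|\le FV\qquad(F\le t\le T).\tag{3}$$

**Lemma 2.** *Suppose that, for every $\mathbf x(0)$, the $N$ paths $\gamma^{i,T}$ start at one common node with probability at least $\delta$. Then $T_{\rm ag}\le2T\lceil\delta^{-1}\log(8N)\rceil$.*

**Proof:** Let $t=T\lceil\delta^{-1}\log(8N)\rceil$. Except with probability $2e^{-21L}$, the matrices $\mathbf W(0,t)$ and $\mathbf W(t,2t)$ are finite. Let $c(i,j)$ be the position at time $t$ of the best path from $(j,0)$ to $(i,2t)$.

Fix $j$ and run (1) from time $t$ with the state $W_{\cdot j}(0,t)$. Given the past, the hypothesis applies to each successive period of length $T$, and one success makes $c(\cdot,j)$ constant. All periods fail with probability at most $1/(8N)$. Reversing time and all arcs preserves the law of the model, so the same bound holds for $c(i,\cdot)$.

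Hence, with probability above $1/2$, $c(i,j)$ is a single node $c$. Then $W_{ij}(0,2t)=W_{ic}(t,2t)+W_{cj}(0,t)$. ∎

For a set $S$ of nodes and a time $s$, the *family* of $(S,s)$ consists of the arcs $(l\to l',r)$ with $r\ge s$ and $\gamma^{l,r}(s)\in S$. Whether an arc belongs to the family is known at time $r$.

**Lemma 3.** *Let $h\ge0$ be a control supported on the family of $(S,s)$. Almost surely, for all $t\ge s$:*

*(a) If $\tilde x_i(t)>x_i(t)$, then $\tilde\gamma^{i,t}(s)\in S$.*

*(b) If (G1) and (G2) hold, $F\le t\le T-F$, and $\tilde x_j(t)\ge x_j(t)+5R$ for some $j$, then $\tilde\gamma^{i,T}(s)\in S$ for every $i$.*

**Proof:** In (a), the path $\tilde\gamma^{i,t}$ must use an arc with $\bar h_e>0$. Suppose the first such arc leaves $(l,r)$. The part before it has the same value under $v$ and $\tilde v$, namely $\tilde x_l(r)\ge x_l(r)$. That part is therefore $\gamma^{l,r}$, which lies in $S$ at time $s$.

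In (b), (G1) and (3) give, for every $i$,

$$\tilde x_i(t+F)\ge x_j(t)+4R\ge\max_lx_l(t)+2R>x_i(t+F).$$

Apply (a) at time $t+F$. Every optimal path to time $T$ extends an optimal path to that time. ∎

**Theorem 1** (Polynomial bound). *In the model of Section II, every network satisfies*

$$T_{\rm ag}\le C\,|\mathcal E|\,(D+\log N)^2\log^4N .$$

**Proof:** Take $L=C\log N$ and $T=\lceil3200|\mathcal E|R^2H^2\rceil$. For large enough $C$, we have $L\ge\log(NT)$. Let $O$ be the set of starting nodes of the paths $\gamma^{i,T}$.

**Favor one set of origins:** Fix $S$, and add $\epsilon=10RH/T$ to every arc in $[0,T]$ of the family of $(S,0)$. Then $\|h\|^2\le2|\mathcal E|T\epsilon^2\le1/16$, so the total variation distance in (F1) is at most $1/8$.

Suppose that (G1)–(G3) hold and that $O$ meets $S$. An optimal path from $S$ uses at least $T/(2H)$ arcs before time $T-F$, all in the family. It therefore gains at least $5R$, and Lemma 3(b) gives $\tilde O\subseteq S$. Hence

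$$P(O\cap S\ne\emptyset)\le P(O\subseteq S)+\tfrac18+3e^{-21L}.$$

So $O$ meets both $S$ and its complement with probability at most $1/4$.

**Average over the set:** A uniformly random $S$ splits any set of two or more nodes with probability at least $1/2$. Thus $P(|O|\ge2)\le1/2$. Apply Lemma 2 with $\delta=1/2$. ∎

## V. Bound on Agreement Time in Terms of Diameter

**Theorem 2** (Diameter bound). *In the model of Section II, every network satisfies*

$$T_{\rm ag}\le(D+\log N)^{C\sqrt{\log N}}.$$

*In particular, for fixed $p$, $T_{\rm ag}=N^{o(1)}$ whenever $\log D=o(\sqrt{\log N})$.*

The proof of Theorem 1 pays for every arc of a family. We now show that a large rise along the optimal path allows a much cheaper perturbation. Cheap perturbations in turn force a larger rise on a longer time scale. After $O(\log K)$ repetitions, one family can take over the network at constant cost.

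Throughout this section the erasure pattern is fixed, and probabilities are conditional on it unless stated otherwise. For a time $T_0\le T$, define

$$\gamma=\gamma^{1,T_0},\qquad\phi_i(t)=\mathbb E\,x_i(t),\qquad Z_t=x_{\gamma(t)}(t)-\phi_{\gamma(t)}(t).$$

### A. Raising the optimal path

**Lemma 4.** *Fix times $0\le s<t\le T_0$, nodes $i,j$, and numbers $A\ge4$ and $0<a\le A/2$. There is a control $h\ge0$, supported on the family of $(\{i\},s)$, such that the following hold outside an event of probability $3e^{-19L}$.*

*(a) $\Gamma\le320La/A$.*

*(b) If $\gamma(s)=i$, $\gamma(t)=j$ and $Z_t-Z_s\ge A$, then $\tilde\gamma=\gamma$ outside $(s,t)$. Moreover, $\tilde Z=Z$ on $[0,s]$ and $\tilde Z=Z+a$ on $[t,T_0]$.*

**Proof:** Let $W=W_{ji}(s,t)$. If $W=-\infty$, take $h=0$. Otherwise put $\mu=\mathbb EW$. Since $x_j(t)\ge x_i(s)+W$, we have $\phi_j(t)\ge\phi_i(s)+\mu$. So, under the hypothesis of (b), the part of $\gamma$ in $[s,t]$ has weight $W\ge\mu+A$.

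**Find a drift that removes the rise:** As $W$ is Lipschitz, there is a smooth $f$ with bounded derivatives and values in $[e^{-20L},1]$ that equals $1$ on $\{W\le\mu+1\}$ and $e^{-20L}$ on $\{W\ge\mu+2\}$. Cantelli's inequality and (F3) give $\mathbb Ef\ge1/(1+T)\ge e^{-L}$.

Let $w$ be the control from (F2) on $[s,t]$. Then $W(v+\bar w)<\mu+2$ except with probability $e^{-19L}$. Also $\int w\cdot dB+\frac12\|w\|^2\le L$, so

$$\mathbb E\,e^{\|w\|^2/8}\le e^{L/2}\,\mathbb E\exp\Big(-\tfrac12\int w\cdot dB-\tfrac18\|w\|^2\Big)\le e^{L/2}.$$

Thus $\|w\|^2<160L$ except with probability $e^{-19L}$.

Let $u=\max(-w,0)$ coordinatewise, switched off once $\int|u|^2$ reaches $160L$. Outside the two exceptional events, the hypothesis of (b) implies

$$\sum_{e\in\gamma\text{ in }[s,t]}\bar u_e\ \ge\ W-\mu-2\ \ge\ A/2.\tag{4}$$

**Reverse, restrict and cap the drift:** Put $\theta=2a/A\le1$. We define $h$ one step at a time. On an arc $(l\to l',r)$ of the family with $s\le r<t$, set $h=\theta u$ until its integral on that arc reaches

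$$a-\big(\tilde x_l(r)-x_l(r)\big).$$

Set $h=0$ everywhere else. This rule uses only the past, and induction on time gives $x\le\tilde x\le x+a$ everywhere.

We have $\|h\|^2\le160\theta^2L$. By the exponential martingale inequality, $\int h\cdot dB\le80\theta L$ except with probability $e^{-20L}$. Then $\Gamma\le160\theta L$, which is (a).

**Identify the new optimal path:** Let $\Delta_r=\tilde x_{\gamma(r)}(r)-x_{\gamma(r)}(r)$. This sequence is nondecreasing. Each arc $e$ of $\gamma$ in $[s,t]$ belongs to the family, and at its step $\Delta_{r+1}\ge\min(a,\Delta_r+\theta\bar u_e)$. By (4), $\Delta_t=a$.

The path $\tilde\gamma^{j,t}$ followed by the rest of $\gamma$ has value $x_1(T_0)+a$. This is the largest possible value, so that path is $\tilde\gamma$. By Lemma 3(a) it passes through $(i,s)$. The noise before time $s$ is unchanged, so it agrees with $\gamma$ there. This proves (b). ∎

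### B. Detecting a step in a flat sequence

The next lemma is deterministic and follows the approach of [16], [17]. For $z=(z_0,\dots,z_{4^n})$ and $0\le y<4^n$, let $z^{(y)}$ be obtained by adding $a$ to every entry of index above $y$.

**Lemma 5.** *For $n\ge1000$ and $a>0$, there are positive functions $\Pi_y$, $0\le y<4^n$, with the following properties.*

*(a) For every $z$, the average of $\Pi_y(z)$ over $y$ is $1$.*

*(b) If $z$ has oscillation at most $an/1000$, then $\Pi_y(z^{(y)})\ge e^{n/8}$ for at least $4/5$ of the indices $y$.*

**Proof:** Split $[0,4^n]$ repeatedly into four equal closed intervals. For an interval $I$ of length at least $4$, call its quarters $I_0,\dots,I_3$. Let $d_I(z)$ be the midrange of $z$ on $I_3$ minus its midrange on $I_1$, where the midrange is the average of the maximum and the minimum.

Put $\chi_I=1$ if $d_I>a/2$, and $\chi_I=-1$ otherwise. Put $\epsilon_I(y)=1$ if $[y,y+1]\subseteq I_2$, $\epsilon_I(y)=-1$ if $[y,y+1]\subseteq I_0$, and $\epsilon_I(y)=0$ otherwise. Define

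$$\Pi_y(z)=\prod_{I\supseteq[y,y+1]}\Big(1+\tfrac12\epsilon_I(y)\chi_I(z)\Big).$$

There are $n$ factors, and each averages to $1$ over the four quarters. This gives (a).

The oscillation of $z$ on $I$ is at least $|d_I|$ plus the average of its oscillations on $I_1$ and $I_3$. It is also at least the average of those on $I_0$ and $I_2$. Hence

$${\rm osc}_I\ \ge\ \tfrac14\sum_{c=0}^3{\rm osc}_{I_c}+\tfrac12|d_I|.$$

Iterating, the average over $y$ of $\sum_{I\supseteq[y,y+1]}|d_I|$ is at most $2\,{\rm osc}(z)$.

Call $I$ *bad* if $|d_I(z)|\ge a/2$. Under the hypothesis of (b), Markov's inequality shows that at least $90\%$ of the $y$ have at most $0.04n$ bad intervals. By Chebyshev's inequality, at least $90\%$ have $\epsilon_I(y)\ne0$ for at least $0.45n$ intervals.

Passing from $z$ to $z^{(y)}$ adds $a$ to $d_I$ when $\epsilon_I(y)=1$, and leaves $d_I$ unchanged when $\epsilon_I(y)=-1$. In both cases the factor is $3/2$ unless $I$ is bad. So, for $4/5$ of the $y$,

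$$\Pi_y(z^{(y)})\ge(3/2)^{0.41n}\,2^{-0.04n}\ge e^{n/8}.\qquad∎$$

### C. Growth of fluctuations across scales

In this subsection, assume that $\log K\le\sqrt{\log N}$ and that $N$ exceeds a sufficiently large $N_0(p)$. Set

$$m=\big\lceil10^{10}\sqrt{\log N}\big\rceil,\quad L=10^{-7}m^2,\quad Q=4^m,\quad n=64m,$$

$$k_*=\lceil5\log_2K\rceil,\quad T_0=HQ^{65k_*},\quad T=2T_0 .$$

Then $\log T_0\le750\,m\log K$. It follows that

$$L\ge\log(NT),\qquad T_0\le K^{C\sqrt{\log N}}.\tag{5}$$

We also have $F\le R\le K^2$, $2K^5\le Q$, $65k_*\le Q$ and $4^{k_*}\le e^m$.

Call an erasure pattern *regular* if it satisfies (G1) and gives (G3) conditional probability at least $0.9$. By Lemma 1, a pattern is regular with probability at least $1/2$. Call $g:\mathbb R^N\to\mathbb R$ *topical* if it is nondecreasing in each coordinate and $g(\mathbf x+c\mathbf 1)=g(\mathbf x)+c$.

**Lemma 6.** *Under these assumptions, for every regular pattern, every $\mathbf x(0)$ and every topical $g$,*

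$$\mathbb E\,\big|g(\mathbf x(T_0))-\mathbb E\,g(\mathbf x(T_0))\big|\ \ge\ K^5/4 .$$

**Proof:** We show that the event $\Omega=\{|Z_t|\le K^5\text{ for all }t\le T_0\}$ is unlikely, and then compare $Z$ with a martingale.

**Set up the scales:** A *$b$-cell* is an interval $[cHQ^b,(c+1)HQ^b]\subseteq[0,T_0]$ with $c$ an integer. A *run* of level $b\ge1$ is a union of consecutive $(b-1)$-cells inside one $b$-cell. Its *type* consists of its level and its position within that $b$-cell. There are at most $Q^3$ types, and runs of one type have disjoint interiors.

A *$k$-window* is a $65k$-cell, and a *$k$-block* is a $(65k+64)$-cell. Thus a $k$-block consists of $4^n$ $k$-windows, and a $(k+1)$-window consists of $Q$ $k$-blocks.

Put $A_k=4\cdot2^k$. A $0$-window is *active* if $\gamma$ uses an arc in it. For $k\ge1$, a $k$-window is *active* if it contains a run $[s,t]$ with $Z_t-Z_s\ge A_k$.

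**Insert a step in an active window:** Let $J$ be a $k$-window and let $0<a\le A_k/2$. Write $Z^J$ for the sequence $Z$ with the interior times of $J$ deleted. Write $Z^{J,+}$ for the same sequence with $a$ added from the right endpoint of $J$ onward. We claim that, for every measurable set $\mathcal S$,

$$P(J\text{ active},\ Z^{J,+}\in\mathcal S)\le Q^3e^{320La/A_k}\,P(Z^J\in\mathcal S)+e^{-16L}.\tag{6}$$

For $k\ge1$, fix a type. For a run $I=[s,t]\subseteq J$ of that type and nodes $i,j$, let $\mathcal A_{I,i,j}$ be the following event: $I$ is the first run of its type in $J$ with $Z_t-Z_s\ge A_k$, and $\gamma(s)=i$, $\gamma(t)=j$. These events are disjoint.

Outside its exceptional event, the control of Lemma 4 maps $\mathcal A_{I,i,j}$ into itself and gives $\tilde Z^J=Z^{J,+}$. By (2),

$$P(\mathcal A_{I,i,j},\ Z^{J,+}\in\mathcal S)\le e^{320La/A_k}P(\mathcal A_{I,i,j},\ Z^J\in\mathcal S)+3e^{-19L}.$$

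Sum over $I,i,j$ and then over the types. There are at most $Q^3TN^2\le e^{2L}$ terms, so (6) follows.

For $k=0$, use the disjoint events "$e$ is the first arc of $\gamma$ in $J$", and add $a$ to $v_e$. This preserves $\gamma$. Unless $v_e>7\sqrt L$, we have $\Gamma=av_e+a^2/2\le320La/A_0$. The same summation proves (6).

**Rule out flat blocks with many active windows:** Take $a=780000A_k/n$. Then $a\le A_k/2$ and $320La/A_k\le m$.

For a $k$-block, let $z$ list the values of $Z$ at the endpoints of its windows $J_0,\dots,J_{4^n-1}$. Call the block *flat* if $z$ has oscillation at most $780A_k=an/1000$. Call it *exceptional* if it is flat and at least half of its windows are active.

By Lemma 5(b), in an exceptional block at least a quarter of the indices $y$ have both $J_y$ active and $\Pi_y(z^{(y)})\ge e^{n/8}$. Apply (6) to each $J_y$ and average over $y$. By Lemma 5(a), the average of $P(\Pi_y(z)\ge e^{n/8})$ is at most $e^{-n/8}$. Therefore

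$$P(\text{the block is exceptional})\le4\big(Q^3e^{m-n/8}+e^{-16L}\big)\le e^{-2m}.\tag{7}$$

**Pass to the next scale:** Suppose that $\Omega$ holds, and consider an inactive $(k+1)$-window. An interval between two endpoints of its $k$-windows splits into at most $130$ runs, at most two per level. So $Z$ rises by less than $260A_k$ over any such interval.

Each block that is not flat must then contain a fall of more than $780A_k$. If there are $c\ge1$ such blocks, $Z$ drops by more than $520A_kc$ from the start of the first fall to the end of the last. On $\Omega$, this forces $c\le K^5\le Q/2$. Hence at least half of the blocks in the window are flat.

Let $\pi_k$ be the fraction of $k$-windows that are inactive, and $\kappa_k$ the fraction of $k$-blocks that are exceptional. A flat block is exceptional unless more than half of its windows are inactive. So, on $\Omega$,

$$\pi_{k+1}\le4\pi_k+2\kappa_k .$$

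Under (G3), $\pi_0=0$. On $\Omega$, $\pi_{k_*}=1$, because $A_{k_*}>2K^5$. With (7), this gives

$$P(\Omega\cap{\rm G3})\le2\sum_{k<k_*}4^{k_*-1-k}\,\mathbb E\kappa_k\le e^{-m}.$$

The pattern is regular, so with probability at least $1/2$, (G2) holds and $\Omega$ fails.

**Compare with a martingale:** Let $M_t$ be the conditional mean of $g(\mathbf x(T_0))$ given the noise up to time $t$. Then $M_t=g_t(\mathbf x(t))$ for a topical $g_t$, and

$$\min_ix_i\le g_t(\mathbf x)-g_t(\mathbf 0)\le\max_ix_i .$$

For $t\ge F$, inequality (3) gives $|M_t-g_t(\mathbf 0)-x_i(t)|\le2FV$ for all $i$. Subtracting means, we get $|M_t-M_0-Z_t|\le4R$ under (G2). For $t<F$, comparison with the noiseless recursion gives $|Z_t|\le F(V+\mathbb EV)\le2R$ under (G2).

Hence $\max_t|M_t-M_0|\ge K^5/2$ with probability at least $1/2$. Doob's inequality completes the proof. ∎

### D. Proof of Theorem 2

If $N\le N_0$ or $\log K>\sqrt{\log N}$, then $N\le K^{C\sqrt{\log N}}$, and Theorem 1 suffices. Otherwise use the parameters above and fix a regular pattern.

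We have $Z_0=0$ and $Z_{T_0}=x_1(T_0)-\phi_1(T_0)$, which has mean zero. Lemma 6, (F3) and the Cauchy–Schwarz inequality give

$$K^5/8\le\mathbb E\max(Z_{T_0},0)\le K^4+\sqrt{T_0\,P(Z_{T_0}\ge K^4)}.$$

So $P(Z_{T_0}\ge K^4)\ge1/T_0$.

For each node $i$, apply Lemma 4 with $s=0$, $t=T_0$, $j=1$, $A=K^4$ and $a=5R$. Here $320La/A\le1$, since $L\le CK$ and $R\le K^2$. Let $\mathcal C_i$ be the event that all optimal paths to time $T$ start at $i$. Lemma 3(b) and (2) give

$$P\big(\gamma(0)=i,\ Z_{T_0}\ge K^4,\ {\rm G2}\big)\le e\,P(\mathcal C_i)+3e^{-19L}.$$

The events $\mathcal C_i$ are disjoint, so summing over $i$ gives $P(\bigcup_i\mathcal C_i)\ge1/(4T_0)$. After averaging over the erasures, Lemma 2 applies with $\delta=1/(8T_0)$. Hence $T_{\rm ag}\le CT_0^2\log N$, and (5) completes the proof. ∎

## VI. Performance Analysis

**Theorem 3** (Variance). *In the model of Section II, for every network, every node $i$ and every $t\ge K^{C\sqrt{\log N}}$,*

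$${\rm Var}\,x_i(t)\ \ge\ t\,K^{-C\sqrt{\log N}}.$$

**Proof:** It suffices to bound the mean of the variance given the erasures.

**Small diameter:** Assume the conditions of Section V-C. The conditional mean of $x_i(t)$ given the noise up to time $s$ is a martingale in $s$, and is a topical function of $\mathbf x(s)$. Consider $\lfloor t/T_0\rfloor$ consecutive periods of length $T_0$. The pattern seen from the start of each period is regular with probability at least $1/2$. When it is, Lemma 6 shows that the martingale increment has second moment at least $K^{10}/16\ge4$. The increments are orthogonal, so ${\rm Var}\,x_i(t)\ge t/T_0$ for $t\ge T_0$.

**Remaining cases:** Here $N\le K^{C\sqrt{\log N}}$, and the standard bound described in [13] is enough. Take $H\le C\log N$ as in Theorem 1. By Lemma 1, for $t\ge H$ the path $\gamma^{i,t}$ uses at least $t/(4H)$ arcs on average. Since $\partial_ex_i(t)$ is the indicator that it uses $e$, (F3) and the Cauchy–Schwarz inequality give ${\rm Var}\,x_i(t)\ge t/(32|\mathcal E|H^2)$. ∎

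For example, let $p=0$ and $\log D=o(\sqrt{\log N})$. Beyond a time $N^{o(1)}$, the estimator $\hat\lambda_i(t)=x_i(t)/t$ of [1] satisfies

$$\frac{N^{-o(1)}}{t}\le{\rm Var}\,\hat\lambda_i(t)\le\frac1t .$$

Subtracting the exact growth rate at every node leaves the variance of the states unchanged. So even perfect compensation accumulates mean squared error at rate at least $N^{-o(1)}$. Under linear averaging with doubly stochastic weights, by contrast, the network mean gains variance at most $1/N$ per iteration.

## VII. Lower Bound on Agreement Time

**Theorem 4** (Slow networks of small diameter). *Let $p=0$. For infinitely many $N$, there is a tree with $N$ nodes and $D\le\log N$ such that*

$$T_{\rm ag}\ge\exp\big((\log\log N)^2/21\big).$$

We build a tree whose root state fluctuates very slowly, and then join two copies by a path that is costly to cross.

### A. Construction

Let $q$ be a sufficiently large integer, and set

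$$\nu=\sqrt{\log q},\qquad\Theta=e^{(\log\log q)^2},\qquad k_0=\lfloor(\log\log q)/10\rfloor,\qquad d_k=301^k .$$

Let $\mathcal T_0$ be a star with $q^{25}$ leaves, rooted at its center. A *branch* is a copy of $\mathcal T_k$ with a *stalk* of $300d_k$ edges leading from its root to a new node, the *top*. Form $\mathcal T_{k+1}$ by identifying the tops of $q$ branches, and take that node as its root. For $k\le k_0$, the tree $\mathcal T_k$ has depth $d_k$ and at most $2q^{25+k}$ nodes.

Let $\lambda_k$ be the growth rate of $\mathcal T_k$. It is nondecreasing in $k$, and

$$4\nu\le\lambda_k\le8\nu .$$

The lower bound comes from taking the best round trip in the star every two steps. The upper bound holds because there are at most $(q^{25}+2)^t$ paths of $t$ steps from any node.

A *loop* is a path that ends where it starts. Let $Y_k(t)$ be the best weight of a loop of $t$ steps at the root of $\mathcal T_k$. Then

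$$\lambda_k(t-2d_k)\le\mathbb EY_k(t)\le\lambda_kt.\tag{8}$$

The upper bound follows from superadditivity. For the lower bound, we may assume $t>2d_k$. By subadditivity, the best path on $[d_k,t-d_k]$ with free endpoints has mean weight at least $\lambda_k(t-2d_k)$. Joining its ends to the root adds weight of mean zero.

We also need a bound for paths confined to a line, such as a stalk. There are at most $3^\ell$ such paths of $\ell\ge1$ steps from a given start. So, for $c\ge2$,

$$P(\text{one of them has weight above }c\nu\ell)\le3q^{-c^2/2}.\tag{9}$$

**Lemma 7.** *Attach an infinite ray to the root of $\mathcal T_k$, and let $Y_k^+(t)$ be the best weight of a loop of $t$ steps at the root. For $k\le k_0$ and $t\le\nu^k$,*

$$P\big(Y_k^+(t)>\lambda_kt+1200\nu d_k\big)\le q^{-2}.$$

**Proof:** For $k=0$ the loop has weight zero. Assume the claim for some $k<k_0$, and write $\lambda=\lambda_{k+1}$, $d=d_{k+1}$ and $b=\nu d$. The *excess* of a path is its weight minus $\lambda$ times its number of steps. Note that $\nu^{k+1}\le\Theta$.

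Let $\eta(\ell)$ be the best excess of a loop of $\ell$ steps at the top of one branch, within that branch. Let $\zeta(\ell)$ be the maximum of these $q$ independent variables over all branches.

**Bound the tail at one point:** We have $\zeta(\ell)\ge-\lambda\ell$, and $\mathbb E\zeta(\ell)\le0$ by (8). Markov's inequality gives $P(\zeta(\ell)\le\nu^{-2})\ge1/(1+\lambda\ell\nu^2)$. By independence, for $\ell\le2\Theta$,

$$P(\eta(\ell)>\nu^{-2})\le q^{-1}\log(1+\lambda\ell\nu^2)\le\nu^2/q.\tag{10}$$

**Bound it at a second point:** Fix a time interval of length at most $\Theta$, and take the best path in one branch with free endpoints. Extend it by $d$ steps at each end to a loop at the top. The added weight is nonnegative with conditional probability at least $1/2$, and $2\lambda d\le16b$. By (10), the original path has excess above $17b$ with probability at most $2\nu^2/q$.

Over $\Theta$ steps, all arcs of the branch have weight at most $8b$, except with probability $q^{26+k-32d^2}\le q^{-4}$. In that case, a path of excess above $100b$ can be cut into four consecutive parts, each of excess above $17b$. Disjoint time intervals are independent, so for $\ell\le\Theta$,

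$$P(\eta(\ell)>100b)\le\Theta^3(2\nu^2/q)^4+q^{-4}\le q^{-7/2}.\tag{11}$$

**Interpolate:** Define $z_1\sim\sqrt2\,\nu$ by $1-\Phi(z_1)=\nu^2/q$. By (F4), the function $r\mapsto\Phi^{-1}(P(\eta(\ell)\le r))$ is concave. It is at least $z_1$ at $r=\nu^{-2}$ by (10), and at least $z_1+\nu$ at $r=100b$ by (11).

Use $1-\Phi(z_1+y)\le(1-\Phi(z_1))e^{-z_1y}$ for $y\ge0$, and sum over the branches. With $\theta=\nu^2/(400b)$, we obtain

$$P(\zeta(\ell)>r)\le2\nu^2e^{-4\theta r}\qquad(0\le r\le100b).$$

Let $\psi(\ell)=e^{\theta\zeta(\ell)}\,1\{0<\zeta(\ell)\le100b\}$. Integrating this tail gives $\mathbb E\psi(\ell)^2\le3\nu^2$. Hence

$$\mathbb E\psi(\ell)\le2\nu\sqrt{P(\zeta(\ell)>0)}.\tag{12}$$

**Show that short loops do not pay:** Let $\ell\le\nu^k$. Apply the induction hypothesis, and (9) with $c=2$ at both ends of the stalk, to all branches and all subintervals of $[0,\ell]$. All these bounds hold except with probability $7\Theta^2/q$.

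A loop that stays in a stalk then has negative excess. Any other loop spends at least $600d_k$ steps in the stalk, counting those before its first and after its last visit to the root of $\mathcal T_k$. These steps contribute excess at most $-1200\nu d_k$. The part between them contributes at most $1200\nu d_k$. So $\zeta(\ell)\le0$, and (12) gives $\mathbb E\psi(\ell)\le q^{-1/4}$.

**Sum over decompositions:** Let $t\le\nu^{k+1}$. For an interval $I\subseteq[0,t]$, define $\zeta_I$ and $\psi_I$ from the noise in $I$. Let $\Sigma$ be the sum of $\prod_I\psi_I$ over all collections of intervals with disjoint interiors, including the empty collection. Each collection has at most $\nu$ intervals longer than $\nu^k$. By independence,

$$\mathbb E\Sigma\le(1+q^{-1/4})^{\Theta^2}(1+2\nu\Theta^2)^{\nu}\le q/2 .$$

By (11), and (9) with $c=4$, the following holds except with probability $q^{-2}/2$: every $\zeta_I$ is at most $100b$, and no loop from the root into the ray has positive excess.

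On this event, cut the best loop at its visits to the root and discard the pieces of nonpositive excess. This shows that $\exp\big(\theta(Y^+_{k+1}(t)-\lambda t)\big)\le\Sigma$. Since $e^{1200\theta b}=q^3$, Markov's inequality completes the induction. ∎

### B. Proof of Theorem 4

Put $k=k_0$, $d=d_k$, $\lambda=\lambda_k$ and $t=\lfloor\nu^k\rfloor$. Join the roots $o,o'$ of two copies of $\mathcal T_k$ by a bridge of $10^4d$ edges. If $\mathbf W=\mathbf W(0,t)$ has rank one, then

$$W_{oo}+W_{o'o'}=W_{oo'}+W_{o'o}.\tag{13}$$

**Bound the right side:** A path between the two roots consists of $c\ge1$ crossings of the bridge and $c+1$ loops, each based at one root and avoiding the other. Apply Lemma 7 and (9) to all subintervals. With probability $1-o(1)$, every such path has weight at most

$$\lambda t+1200(c+1)\nu d-20000\,c\,\nu d\ \le\ \lambda t-17600\,\nu d .$$

**Bound the left side:** Let $U=\lambda t+1200\nu d-Y_k(t)$. By (8), $\mathbb EU\le1216\nu d$. By Lemma 7, (8), (F3) and the Cauchy–Schwarz inequality, the negative part of $U$ has mean at most $\sqrt t/q\le1$. Markov's inequality now gives $Y_k(t)\ge\lambda t-11000\nu d$ with probability at least $0.9$. The same lower bound applies to each of $W_{oo}$ and $W_{o'o'}$.

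Thus (13) fails with probability at least $0.8-o(1)$, and

$$T_{\rm ag}\ge\nu^{k_0}=\exp\big((\tfrac1{20}+o(1))(\log\log q)^2\big).$$

Finally, $q\le N\le q^{k_0+26}$, so $\log\log N\sim\log\log q$. Also $D\le10002(\log q)^{0.58}\le\log N$ for large $q$. ∎

## VIII. Conclusion

With i.i.d. Gaussian noise and a fixed erasure probability, max consensus agrees in polynomial time on every connected network. If the diameter is polylogarithmic, it agrees in $N^{o(1)}$ iterations, whatever the bottlenecks. On such networks, size also reduces the long-run variance by at most a factor $N^{o(1)}$.

For $p=0$, the largest agreement time among networks with $D\le\log N$ is at most $\exp(C\sqrt{\log N}\log\log N)$, and for infinitely many $N$ it is at least $\exp((\log\log N)^2/21)$. It is therefore smaller than every power of $N$, but not bounded by any power of $\log N$. Closing this gap, and treating non-Gaussian noise, remain open.
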